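# THE NUMBER OF ROUTES IN OPTIMAL EVACUATION PLANS WITH PRIORITIZED DESTINATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evacuation plan has to tell evacuees which routes to take. For one source and one destination in a network with $n$ vertices and $m$ arcs, Ford and Fulkerson showed that $m$ routes carry a maximum dynamic flow. We show that, for every fixed number $r\ge2$ of prioritized destinations with holding capacities, the number of distinct routes needed in the worst case is $\Theta(mn^{r-1})$. The upper bound holds for all integral dynamic transshipments with $r+1$ terminals. Its routes are walks, and they can be taken to be paths if the network is acyclic or waiting is allowed. The lower bound holds on acyclic networks, even for fractional flows with waiting. When $r$ is not fixed, a series parallel network with $2r$ vertices can require $2^{r-1}$ routes, so no polynomial time algorithm can list the routes of an optimal plan. Moreover, a fractional flow made of $m^{O(1/\varepsilon)}$ temporally repeated routes delivers a $1-\varepsilon$ fraction of every optimal amount. Without waiting, the exponent must grow at least like $1/\sqrt{\varepsilon}$.

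**Keywords:** Evacuation planning problem, Lexicographically maximum flows, Dynamic transshipment, Temporally repeated flows, Path decomposition

**AMS Subject Classification:** 90B10, 90B20, 05C21

## 1. Introduction

In an evacuation, people leave a risk zone and travel through a network of roads with limited capacities. Those who cannot reach the safe destination in time may be sent to shelters, which hold limited numbers and are ranked by priority. Maximizing the numbers delivered, in order of priority, is the lexicographic maximum dynamic flow (LexMDF) problem. A solution is put into practice as a list of routes with departure times, so it matters how long this list has to be.

For one source and one sink, Ford and Fulkerson [8] showed that it suffices to repeat at most $m$ paths over time. For many terminals, Hoppe and Tardos [11] gave polynomial time algorithms for lexicographic maximum dynamic flows and for dynamic transshipments; see [12, 14, 15] for later algorithms and [16] for a survey. Their solutions are sums of chains that may traverse arcs backwards and cancel one another. They prescribe the flow on every arc, but the chains are not routes that evacuees can follow.

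Exponentially large solutions are known for earliest arrival flows, through the networks of Zadeh [17], and for time-dependent capacities [4]. In those examples the arc flows themselves change exponentially often, which a transshipment with constant capacities never requires [11]. If the time horizon may be stretched by a factor $1+\varepsilon$, there is a fully polynomial approximation scheme [7]. For the number of routes in an exact transshipment, we know of no earlier superpolynomial lower bound, and of no polynomial upper bound even for three terminals.

The LexMDF problem with vertex capacities was studied in [3], where a pseudo-polynomial algorithm is given. Bhandari and Khadka [2] treated uniform path length (UPL) networks, in which all paths from the source to a given vertex have equal transit time. Their algorithm lists polynomially many paths and repeats each during an interval, and they ask for efficient solutions on more general networks. If arc flows are accepted as the output, then [11] and binary search already provide one (cf. Section 2). What remains is whether a short list of routes exists at all.

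This paper settles that question with the following results.

- Every feasible integral transshipment with $k$ terminals has an integral solution, without waiting, on at most $2(k-1)mn^{k-2}$ routes. For LexMDF with $r$ destinations this is $2rmn^{r-1}$. The routes are walks, and can be taken to be paths if the network is acyclic or waiting is allowed.
- For $r\ge 2$, $n>8r$ and $n\le m\le n^2$, there are acyclic instances that need $\frac{m}{256}(n/8r)^{r-1}$ routes, even with waiting and fractional flows. So the upper bound is tight for every fixed $r$.
- A two terminal series parallel (TTSP) network with $2r$ vertices and $O(r)$-bit data can need $2^{r-1}$ routes. Hence the approach of [2] cannot be extended to all networks, or even to all TTSP networks.
- For any number of terminals, a fractional flow made of $m^{O(1/\varepsilon)}$ temporally repeated routes meets a $1-\varepsilon$ fraction of every demand, and it can be computed in polynomial time for fixed $\varepsilon$. Without waiting, $n^{\Omega(1/\sqrt\varepsilon)}$ routes can be necessary for fixed $\varepsilon\le1/8$.

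The first result bounds the number of distinct routes. For fixed $k$ we also compute a sufficient set of $O(mn^{k-2})$ routes in strongly polynomial time. We do not bound the number of time intervals in which the exact solution uses these routes, and we do not compute its departure times efficiently.

The model is presented in Section 2. The upper bound is proved in Section 3 and the lower bounds in Section 4. Section 5 carries both over to quickest flows, and Section 6 treats approximation. Section 7 concludes the paper.

## 2. Model discussion

Let $G=(V,A)$ be a directed graph without loops, parallel arcs or isolated vertices, with $n=|V|$ and $m=|A|\ge2$. Each arc $a$ has an integer capacity $u(a)\ge1$ and an integer transit time $\tau(a)\ge0$. A set $S\subseteq V$ of $k\ge2$ terminals is divided into sources and sinks. Terminals may have both entering and leaving arcs. Each sink $v$ has an integer deadline $T_v\ge0$. If all deadlines are equal, their value $T$ is the time horizon. We denote this network by $\mathcal N$.

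A *journey* is a directed walk $a_1,\dots,a_p$ from a source to a sink $v$, together with integer entering times satisfying
$$t_1\ge0,\qquad t_{i+1}\ge t_i+\tau(a_i),\qquad t_p+\tau(a_p)\le T_v .$$
The walk is the *route* of the journey. The journey *waits* if $t_{i+1}>t_i+\tau(a_i)$ for some $i$.

A *flow* gives positive weights to finitely many journeys so that the total weight $f(a,t)$ entering arc $a$ at time $t$ is at most $u(a)$. It is *integral* if the weights are integers. By flow decomposition in the time-expanded network, this is the usual discrete time model. In particular, our lower bounds apply to every decomposition of every optimal arc flow.

A *repeated route* sends the same weight along one route, without waiting, at every departure time in an interval. A *schedule* is a flow written as a sum of repeated routes, and its *size* is their number. The solutions in [2, 8] are schedules.

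The *supply vector* $b\in\mathbb R^S$ of a flow records the weight starting at each source and the negative of the weight ending at each sink. A vector is *feasible* if it is the supply vector of a flow. For $X\subseteq S$, let $o(X)$ be the largest weight that a flow can send from the sources in $X$ to the sinks outside $X$. Every feasible vector clearly satisfies
$$b(S)=0,\qquad b(X)\le o(X)\quad\text{for all }X\subseteq S. \tag{1}$$

The LexMDF problem has one source $s$, a horizon $T$, and $r=k-1$ destinations $d_0\succ d_1\succ\dots\succ d_{r-1}$. The shelters $d_1,\dots,d_{r-1}$ have integer holding capacities. The problem asks for an integral flow that respects these capacities and lexicographically maximizes the amounts delivered. In the lexicographic quickest flow (LexQF) problem the amounts are prescribed integers, and the times at which they are completed are minimized lexicographically [2].

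We use two known theorems. Individual deadlines, and terminals with both entering and leaving arcs, reduce to the standard setting by attaching a pendant arc to each terminal.

**Theorem 2.1** (Ford and Fulkerson [8]). *For each $X\subseteq S$, one minimum cost circulation yields an integral static flow $x^X\le u$ with acyclic support, from the sources in $X$ to the sinks outside $X$, with the following property. If $x^X$ is decomposed into paths $P$ with rates $x_P$, and each $P$ is repeated at all departure times that meet its deadline, then the result is a flow of total weight $o(X)$.*

**Theorem 2.2** (Hoppe and Tardos [11]; see also [16]). *The function $o$ is submodular, and (1) can be tested in polynomial time. For every integral $b$ satisfying (1), an integral flow without waiting with supply vector $b$ can be computed in polynomial time. It is given by arc functions $f(a,\cdot)$, each of which changes its value $m^{O(1)}$ times.*

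Deleting journeys from a flow leaves a flow. Hence the optimal amounts of the LexMDF problem can be found one after another by binary search with Theorem 2.2.

## 3. Routes for LexMDF problem on general network

The main idea is to paste together the temporally repeated flows of Theorem 2.1. We find a chain $X_1\subset\dots\subset X_{k-1}$ and a solution in which every evacuee follows a piece of a path of $x^{X_1}$, then a piece of a path of $x^{X_2}$, and so on, where pieces may be empty. With suitable path decompositions, each of the $k-2$ changes costs only a factor $n$ in the number of routes.

### 3.1. Construction of the route set

Divide each arc $a$ into *lanes* $(a,1),\dots,(a,u(a))$, and call $i$ the *index* of the lane $(a,i)$. Fix an order of the arcs.

Let $x$ be one of the flows $x^X$, and let $v$ be a vertex. List the lanes $(a,i)$ with $i\le x(a)$ that enter $v$, first by arc and then by index. List those that leave $v$ in the same way. Pad the end of the shorter list with blanks $*$. The pairs $(e,e')$ occupying equal positions in the two lists are the *links* of $x$ at $v$.

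Links $(*,e')$ occur only at sources, and links $(e,*)$ only at sinks. Each lane used by $x$ is the first entry of exactly one link and the second entry of exactly one link. Since the support is acyclic, the links join the lanes into a decomposition of $x$ into *unit paths*, each of rate one. A link is *basic* if lowering the index of each of its lanes by one does not give a link of $x$.

A *chain* is a sequence $X_1\subset\dots\subset X_{k-1}$ of subsets of $S$ with $|X_j|=j$. A *trajectory* of the chain is a sequence
$$(*,e_1),\ (e_1,e_2),\ \dots,\ (e_p,*)$$
with nondecreasing labels in $\{1,\dots,k-1\}$, in which each pair with label $j$ is a link of $x^{X_j}$. The arcs of $e_1,\dots,e_p$ form its route.

Mark one link of a trajectory, and let $j$ be its label. The *signature* of the marked trajectory consists of the following $k-2$ numbers:

- for $2\le i\le j$, the number of links with label $i$ before the marked link;
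- for $j\le i\le k-2$, the number of links with label $i$ after the marked link.

The marked link, its label and the signature determine the trajectory. Indeed, going forwards, the signature gives the label of each next link, this label being $k-1$ once the numbers are used up. The label and the current lane determine the link, and we stop at a blank. Going backwards is symmetric.

**Algorithm 1** Route Set Algorithm

1. Given a network $\mathcal N$ with terminal set $S$.
2. Compute $x^X$ and its basic links for every nonempty proper subset $X$ of $S$.
3. For every chain, every label $j$, every basic link of $x^{X_j}$ and every signature in $\{0,\dots,n-1\}^{k-2}$, reconstruct the trajectory if it exists.
4. Return the set $\mathcal R$ of routes of these trajectories.

**Lemma 3.1.** *Each flow $x^X$ has at most $2m$ basic links.*

*Proof.* Suppose that a link contains no lane of index one and is not the first link with a blank at its vertex. Then the preceding link at that vertex is obtained by lowering the indices, so the link is not basic.

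Lanes of index one occur at most $2m$ times in links. If the first link with a blank at a vertex contains no such lane, then both lists at that vertex contain lanes. The first link there then contains two lanes of index one and has been counted twice. This gives the bound. □

**Lemma 3.2.** *The route of every trajectory lies in $\mathcal R$. The trajectories of one chain have at most $2(k-1)mn^{k-2}$ distinct routes, and at most $2(k-1)m\binom{n+k-3}{k-2}$ if $G$ is acyclic.*

*Proof.* Among the trajectories of the chain with a given route, choose one with the least sum of lane indices. It contains a basic link, since otherwise all indices could be lowered by one. Mark this link. By Lemma 3.1 there are at most $2(k-1)m$ choices for the link and its label.

The links with a given label are consecutive links of one unit path, so they lie at distinct vertices. If there are $n$ of them, they form a whole unit path. They are then the whole trajectory and include the marked link. Hence every entry of the signature is at most $n-1$, which leaves $n^{k-2}$ signatures.

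If $G$ is acyclic, the trajectory has at most $n$ links. The entries then sum to at most $n-1$, which leaves $\binom{n+k-3}{k-2}$ signatures. □

### 3.2. Pasting technique

The next lemma was suggested by Pym's linkage theorem [13]. That theorem combines two families of disjoint paths, and its proofs in [5, 6] produce paths that change family at most once. We need to choose among one family for each subset of the terminals, and to meet prescribed supplies exactly.

**Lemma 3.3.** *Let $D$ be a finite digraph, let $S$ be a set of $k\ge2$ of its nodes, and let $b\in\mathbb Z^S$ satisfy $b(S)=0$. Put $b(v)=0$ for $v\notin S$. For each nonempty $X\subsetneq S$, let $D_X$ be a set of arcs containing at least $b(X)$ arc-disjoint paths from $X$ to $S\setminus X$. Then there are a chain $X_1\subset\dots\subset X_{k-1}$, an acyclic arc set $E$, and labels $j(\alpha)\in\{1,\dots,k-1\}$ for $\alpha\in E$ such that:*

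1. *at every node $v$, the out-degree minus the in-degree in $E$ is $b(v)$;*
2. *every $\alpha\in E$ lies in $D_{X_{j(\alpha)}}$;*
3. *the labels are nondecreasing along every directed path in $E$.*

*Proof.* Put $D_\emptyset=D_S=\emptyset$. For a real vector $p$ indexed by the nodes and for $\lambda\in\mathbb R$, let
$$X(p,\lambda)=\{v\in S: p_v\le\lambda\}.$$
For an arc $\alpha=vw$, let $\mu_\alpha(p)$ be the Lebesgue measure of the set
$$\{\lambda:\ p_v\le\lambda<p_w,\ \ \alpha\in D_{X(p,\lambda)}\}. \tag{2}$$
Changing one coordinate of $p$ by $\delta$ alters this set only within an interval of length $|\delta|$. So $\mu_\alpha$ is continuous. Define
$$\varphi_\alpha(p)=\min\{1,\mu_\alpha(p)\},\qquad g_v(p)=b(v)+\sum_{\alpha\text{ enters }v}\varphi_\alpha(p)-\sum_{\alpha\text{ leaves }v}\varphi_\alpha(p).$$

We first find a point $p$ at which $g$ is small. For every $\lambda$, at least $b(X(p,\lambda))$ arcs of $D_{X(p,\lambda)}$ leave the node set $\{v:p_v\le\lambda\}$. Integrating over $\lambda$ and using $b(S)=0$ gives
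$$\sum_\alpha\mu_\alpha(p)\ \ge\ \int b(X(p,\lambda))\,d\lambda\ =\ -\langle p,b\rangle .$$
Also, $\varphi_\alpha\,(p_w-p_v)\ge\varphi_\alpha\mu_\alpha\ge\mu_\alpha-1$ for each arc $\alpha=vw$. If $D$ has $C$ arcs, it follows that
$$\langle p,g(p)\rangle=\langle p,b\rangle+\sum_{\alpha=vw}\varphi_\alpha(p)\,(p_w-p_v)\ \ge\ -C. \tag{3}$$

Let $\eta>0$, $R=\sqrt{(C+1)/\eta}$ and $h(p)=g(p)+\eta p$. By (3), $\langle p,h(p)\rangle>0$ whenever $\|p\|_2=R$. Therefore $h$ has a zero in the closed ball of radius $R$. Otherwise Brouwer's theorem would give a fixed point of $p\mapsto-Rh(p)/\|h(p)\|_2$, and this point would lie on the sphere and satisfy $\langle p,h(p)\rangle<0$. At a zero we have $\|g(p)\|_2\le\eta R=\sqrt{(C+1)\eta}$. Taking $\eta$ small, we can fix $p$ with $\sum_v|g_v(p)|<1$.

Let $E'$ be the set of arcs with $\mu_\alpha(p)>0$. It is acyclic, because $p$ strictly increases along its arcs. Summing $g_v(p)$ over a node set $W$ shows that $b(W)$ is less than one plus the number of arcs of $E'$ leaving $W$. As $b(W)$ is an integer, it is at most that number. The integral max-flow min-cut theorem now gives a subset $E\subseteq E'$ with property 1.

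Order $S$ by nondecreasing $p$, and let $X_j$ consist of the first $j$ terminals. For each $\alpha\in E$, choose $\lambda_\alpha$ in the set (2). Then $X(p,\lambda_\alpha)=X_{j(\alpha)}$ for some label $j(\alpha)$, which gives property 2. If $\alpha$ enters $w$ and $\alpha'$ leaves $w$, then $\lambda_\alpha<p_w\le\lambda_{\alpha'}$. This gives property 3. □

**Theorem 3.1.** *Let $\mathcal N$ have $k$ terminals, and let $b$ be a feasible integral vector. Then $b$ is the supply vector of an integral flow without waiting that uses at most*
$$2(k-1)\,m\,n^{k-2}$$
*distinct routes, all in $\mathcal R$. If $G$ is acyclic, at most $2(k-1)m\binom{n+k-3}{k-2}$ routes are used. In particular, the LexMDF problem with $r$ destinations has an optimal solution on at most $2rmn^{r-1}$ routes.*

*Proof.* Define a digraph $D$ whose nodes are the terminals together with two nodes $e_t^-,e_t^+$ for every lane $e$ and every time $0\le t\le\max_vT_v$. Write $\tau(e)$ for the transit time of the arc of $e$. The arcs of $D$ are the following, whenever both ends exist:

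- $e_t^-\to e_t^+$;
- $e_t^+\to (e')^-_{t+\tau(e)}$, if $e'$ starts where $e$ ends;
- $v\to e_t^-$, if $e$ starts at the source $v$;
- $e_t^+\to v$, if $e$ ends at the sink $v$ and $t+\tau(e)\le T_v$.

A source–sink path in $D$ is a journey without waiting, together with a choice of lanes. Arc-disjoint paths use each lane at most once at each time, so they form an integral flow.

By Theorem 2.1, repeating the unit paths of $x^X$ gives $o(X)$ arc-disjoint paths from $X$ to $S\setminus X$ in $D$. Let $D_X$ be their union. By (1), Lemma 3.3 applies. The resulting set $E$ decomposes into arc-disjoint source–sink paths, and these form an integral flow with supply vector $b$.

Along any of these paths, the arcs of the last three kinds describe pairs $(*,e_1),(e_1,e_2),\dots,(e_p,*)$. By properties 2 and 3, these pairs form a trajectory of the chain given by the lemma. Lemma 3.2 completes the proof. □

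If $G$ has cycles, a route may revisit a vertex. When waiting is allowed, as in [2, 3], closed subwalks can be replaced by waiting. All routes then become paths, and their number does not increase.

**Theorem 3.2.** *For fixed $k$, Algorithm 1 runs in strongly polynomial time and returns $O(mn^{k-2})$ routes. For a given network, destination set and horizon, this one set supports an optimal LexMDF solution for every priority order and all shelter capacities.*

*Proof.* The algorithm solves fewer than $2^k$ minimum cost circulation problems, each in strongly polynomial time. It then tries at most $2\,k!\,(k-1)mn^{k-2}$ trajectories, each with at most $kn$ links. Lanes need not be listed, since the position of a lane at a vertex, and its partner, are found with $O(m)$ additions and comparisons. The last claim follows from Theorem 3.1, because $\mathcal R$ does not depend on $b$. □

## 4. Lower bounds on acyclic and TTSP networks

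Here the goal is a network in which every path to the main destination must be used. It consists of blocks in series. In each block, a shelter needs the direct road at certain times, which forces the evacuees bound for $d_0$ to set out earlier and take a detour. These effects multiply from block to block.

### 4.1. Construction of the network

Let $q=r-1\ge1$, $\beta\ge2$ and $1\le M\le\nu^2$ be integers, and put
$$L_j=\beta^{\,q-j},\qquad \rho_j=M\beta^{\,j-1},\qquad N=M\beta^{\,q}.$$
The horizon is $T=L_0-1$. Take vertices $s=w_q,w_{q-1},\dots,w_0$. For $1\le j\le q$, *block* $j$ has vertices
$$w_j=y_{j,0},\ z_{j,0},\ y_{j,1},\ z_{j,1},\ \dots,\ z_{j,\beta-2},\ y_{j,\beta-1}=w_{j-1}$$
and the shelter $d_j$. It has the following arcs, all of capacity $\rho_j$, where $\theta_{j,l}=(l+2)L_j$.

| Name | Arc | Range | Transit time |
|---|---|---|---|
| gate | $y_{j,l}\to z_{j,l}$ | $0\le l\le\beta-2$ | $0$ |
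| connector | $z_{j,l}\to y_{j,l+1}$ | $0\le l\le\beta-2$ | $0$ |
| exit | $z_{j,l}\to d_j$ | $0\le l\le\beta-2$ | $L_0-\theta_{j,l}$ |
| bypass | $w_j\to y_{j,l}$ | $1\le l\le\beta-1$ | $lL_j$ |

Between $w_0$ and $d_0$ there are two layers of $\nu$ vertices each. Arcs of capacity $M$ join $w_0$ to the first layer and the second layer to $d_0$. Exactly $M$ *unit arcs*, of capacity one, lead from the first layer to the second. All these arcs have transit time zero. The holding capacities of the shelters are large enough to impose no restriction.

Lemmas 4.1–4.4 use only two facts about the exit at $z_{j,l}$. Its capacity is at least $\rho_j$, and it can be entered precisely at the times before some $\theta_{j,l}\ge(l+2)L_j$.

Zero transit times are only a convenience. Let $\sigma:V\to\mathbb Z$ satisfy $\sigma(s)=0$. Adding $\sigma(w)-\sigma(v)$ to each $\tau(vw)$, and $\sigma(v)$ to each deadline $T_v$, merely resets the clock at every vertex. We may choose $\sigma$ strictly increasing along arcs and equal at all destinations. This makes all transit times positive and keeps a common horizon.

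**Example 4.1.** The following TTSP network is a variant with $\beta=2$ and $M=1$, in which the shelters lie on the road itself. For $1\le j\le q$, take arcs $w_jd_j$ and $d_jw_{j-1}$ with transit time $1$, and an arc $w_jw_{j-1}$ with transit time $2^{q-j}+2$. Give these three arcs capacity $2^{j-1}$. Add an arc $w_0d_0$ with capacity $1$ and transit time $1$. Let $s=w_q$ and $T=2^q+2q$, and let the holding capacities again impose no restriction.

For $q=1$ we have $T=4$, and two evacuees can reach $d_0$. Both could travel through $d_1$, but then only two others could be sheltered at $d_1$. The optimum $(2,3)$ sends one evacuee along each of the two $s$–$d_0$ paths at time zero.

### 4.2. Cuts and forced routes

For $0\le i\le q$, define thresholds $\pi_i$ as follows. In the blocks $j\le i$, put
$$\pi_i(y_{j,l})=(l+1)L_j-L_i,\qquad \pi_i(z_{j,l})=\theta_{j,l}.$$
Put $\pi_i=L_0-L_i$ on $w_0$ and the first layer. Put $\pi_i=\infty$ on the second layer and on $d_0,\dots,d_i$. Put $\pi_i=0$ elsewhere. The values agree at vertices with two names because $\beta L_j=L_{j-1}$, and $\pi_i(w_i)=0$.

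A journey that is at vertex $v$ at time $t$ is *inside cut $i$* if $t\ge\pi_i(v)$. Every journey starts inside, and it ends outside exactly when its destination is one of $d_0,\dots,d_i$. It *re-enters* the cut if it passes from outside to inside, along an arc or by waiting.

The *slots* of cut $i$ are the following pairs of an arc and a time:

- the gates $y_{j,l}z_{j,l}$ with $j\le i$, at the times $\pi_i(y_{j,l})\le t<\theta_{j,l}$;
- the unit arcs, at the times $L_0-L_i\le t<L_0$.

Let $C_i$ be the total capacity of these slots. For a flow, let $F_i$ be the weight delivered to $d_0,\dots,d_i$, and let $R_i$ be the weight of the journeys that re-enter cut $i$.

**Lemma 4.1.** *Every flow satisfies $F_i+R_i\le C_i$. If $F_i=C_i$, then all slots of cut $i$ are full.*

*Proof.* Waiting never takes a journey out of the cut. An arc $vw$ entered at time $t$ does so exactly when $\pi_i(v)\le t<\pi_i(w)-\tau(vw)$.

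All thresholds in the blocks $j>i$ are zero. In a block $j\le i$, the threshold rises along a bypass by exactly its transit time, and it falls along a connector. An exit of such a block can only be entered from outside the cut. Beyond $w_0$, the threshold changes only along the unit arcs. Hence journeys leave the cut only through slots.

A journey leaves the cut once for each re-entry, and once more if it ends outside. Summing over all journeys proves both claims. □

**Lemma 4.2.** *There is an integral flow with $F_i=C_i$ for all $i$. It delivers $N$ units to $d_0$ and $\rho_j\sum_l\big(\theta_{j,l}-(l+1)L_j\big)$ units to $d_j$ for $j\ge1$.*

*Proof.* Ignore the deadlines at first. At every time $t\ge0$, send $\rho_j$ units into each gate and each bypass of block $j$, and one unit from $w_0$ through each unit arc to $d_0$. At $z_{j,l}$, direct the units into the connector if $t<(l+1)L_j$, and into the exit otherwise.

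For $l\ge1$, the vertex $y_{j,l}$ receives $\rho_j$ units at every time. They come from the connector before time $lL_j$ and from the bypass afterwards. It also sends out $\rho_j$ units; at $w_{j-1}$ this is the identity $\beta\rho_{j-1}=\rho_j$, or $M=\rho_1$ if $j=1$. So flow is conserved without waiting. Split it into unit journeys, and discard those that arrive late.

A journey that does not wait can re-enter cut $i$ only along a connector $z_{j,l}y_{j,l+1}$ with $j\le i$, at a time $t\ge(l+2)L_j-L_i\ge(l+1)L_j$. Our journeys never do this.

It remains to show that no journey through a slot is discarded. One of our journeys that is at $y_{j,l}$ before time $(l+1)L_j$, with $l\ge1$, passes all remaining connectors of the block and reaches $w_{j-1}$ before time $L_{j-1}$. One that is at $w_j$ before time $L_j$ gets into this situation whichever arc it takes. By induction, all such journeys reach $d_0$ by time $T$.

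Now a journey through a gate slot either takes the exit in time, or takes the connector and is of the kind just described. A journey through a slot of a unit arc arrives by time $T$. Thus all slots remain full, and $F_i=C_i$. The amounts can be read off from the construction. □

This flow maximizes all the sums $F_i$ at once. Hence a flow, fractional or not, is lexicographically maximum if and only if $F_i=C_i$ for all $i$.

**Lemma 4.3.** *A journey to $d_0$ that re-enters none of the cuts $1,\dots,q$ leaves each $w_j$ before time $L_j$. In particular, it leaves $s$ at time zero.*

*Proof.* We show, going backwards along the route, that the journey leaves each vertex $y_{j,l}$ on it before time $(l+1)L_j$. At $w_j$ both names give the bound $L_j$. The claim holds at $w_0$ because $T=L_0-1$.

Suppose it holds at $y_{j,l}$ with $l\ge1$. If the journey came by the bypass, then it left $w_j$ before time $L_j$. Otherwise it took the connector from $z_{j,l-1}$ at a time $t<(l+1)L_j\le\theta_{j,l-1}$, when it was outside cut $j$. Since it does not re-enter, $t<\pi_j(y_{j,l})=lL_j$. So it left $y_{j,l-1}$ before time $lL_j$. □

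**Lemma 4.4.** *Every lexicographically maximum flow, even a fractional one with waiting, uses at least $N$ distinct routes to $d_0$.*

*Proof.* By Lemma 4.1, no journey re-enters a cut. Consider the journeys to $d_0$, whose total weight is $N$. By Lemma 4.3, they leave $w_j$ during the first $L_j$ time steps. For $j\ge1$, the $\beta$ arcs leaving $w_j$ admit only $\beta\rho_jL_j=N$ units in that time. So each of these arcs carries weight $N/\beta$ bound for $d_0$. The weighted mean transit time of the routes is therefore
$$\sum_{j=1}^q\frac{(\beta-1)L_j}{2}=\frac{L_0-1}{2}.$$

Every unit arc is full at each of the times $0,\dots,L_0-1$, since these are the slots of cut $0$. So the mean time at which the journeys enter their unit arcs is also $(L_0-1)/2$. For each journey, this entering time is at least the transit time of its route. Since the means agree, equality holds for every journey.

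Consequently each of the $M$ unit arcs lies on used routes of all $L_0$ transit times $0,\dots,L_0-1$. This gives $ML_0=N$ distinct routes. □

**Theorem 4.1.** *Let $r\ge2$, $n>8r$ and $n\le m\le n^2$. There is an acyclic LexMDF instance with $r$ destinations, at most $n$ vertices, at most $m$ arcs and positive integer data of $O(r\log n)$ bits, in which every optimal flow uses at least*
$$\frac{m}{256}\Big(\frac{n}{8r}\Big)^{r-1}$$
*distinct routes. This holds even if fractional flows and waiting are allowed.*

*Proof.* Take $\beta=\lceil n/(8r)\rceil$, $\nu=\lfloor n/8\rfloor$ and $M=\min\{\nu^2,\lfloor m/4\rfloor\}$. The network has $2q(\beta-1)+q+2\nu+2\le n$ vertices. It has $4q(\beta-1)+2\nu+M\le n/2+n/4+m/4\le m$ arcs. Since $\nu\ge n/16$, we have $M\ge m/256$. Apply Lemma 4.4, and make the transit times positive as in Subsection 4.1. □

For fixed $r$, Theorems 3.1 and 4.1 match up to a constant factor. On acyclic networks they match up to a factor $2^{O(r)}$ throughout the range of Theorem 4.1.

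**Theorem 4.2.** *The TTSP network of Example 4.1 has $2r$ vertices, $3r-2$ arcs and data of $O(r)$ bits. Every lexicographically maximum flow on it uses all of its $2^{r-1}$ paths from $s$ to $d_0$. Hence optimal schedules of polynomial size need not exist on TTSP networks.*

*Proof.* Turn the clock back by $2(q-j)$ at $w_j$, by $2(q-j)+1$ at $d_j$ for $j\ge1$, and by $2q+1$ at $d_0$. The arc $w_jw_{j-1}$ then has transit time $L_j$, and all other arcs have transit time zero. The deadline of $d_0$ becomes $L_0-1$, and that of $d_j$ becomes $2^q+2j-1$.

Move each shelter to the end of a new pendant arc with transit time zero and sufficiently large capacity, and subdivide $w_0d_0$ twice. These changes give an equivalent problem. It is the construction of Subsection 4.1 with $\beta=2$, $M=\nu=1$ and $\theta_{j,0}=2^q+2j\ge2L_j$. So Lemma 4.4 applies with $N=2^q$. □

## 5. Lexicographic quickest flow problem

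The same bounds hold when the amounts are prescribed and time is minimized. We consider the LexQF problem and the quickest transshipment problem, which minimizes a common horizon [11].

**Theorem 5.1.** *Every feasible instance of either problem with $k$ terminals and integral demands has an optimal integral solution on at most $2(k-1)mn^{k-2}$ routes. On the networks of Theorems 4.1 and 4.2, with the lexicographically maximum amounts as demands, every optimal solution of either problem uses at least as many routes as stated there.*

*Proof.* For the upper bound, take the optimal completion times as deadlines and apply Theorem 3.1.

For the lower bound, it suffices to show that an optimal solution meets all the original deadlines, because it is then lexicographically maximum. For the quickest transshipment this follows from Lemma 4.2.

For the LexQF problem, Lemma 4.2 shows that the vector of completion times is lexicographically at most the vector of deadlines. So it is enough to prove that, if $d_0,\dots,d_i$ are all completed by their deadlines, then $d_i$ is completed exactly at its deadline.

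Under this assumption, the journeys to $d_0,\dots,d_i$ form a flow with $F_i=C_i$. By Lemma 4.1, they fill all slots of cut $i$ and never re-enter it. If $i=0$, a unit arc is used at the deadline $L_0-1$. If $i\ge1$, some journey passes the gate $y_{i,0}z_{i,0}$ at time $\theta_{i,0}-1\ge L_i$. Waiting at $z_{i,0}$ or taking the connector would make it re-enter cut $i$. So it takes the exit and arrives exactly at the deadline of $d_i$. □

## 6. Approximation by temporally repeated flows

We now allow each destination to lose an $\varepsilon$ fraction of its amount. The idea is to split the network into copies with small integer capacities, on which Theorem 2.2 leads to short schedules. Averaging over windows of capacity scales is a form of the shifting technique [1, 10]. In a network with cycles, consecutive rounds of a cycle on a route are recorded once, with their multiplicity.

**Lemma 6.1.** *Let all capacities be at most $U$. Suppose that an integral flow without waiting is given by arc functions, each of which changes its value at most $K$ times on $\mathbb Z$. Then a schedule of size at most $2Km^2U$ with the same supply vector can be computed in time polynomial in $K$, $U$ and the input length.*

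*Proof.* At each vertex $v$ and time $t$, form links as in Subsection 3.1. Use the first $f(a,t-\tau(a))$ lanes of each entering arc and the first $f(a,t)$ lanes of each leaving arc. Following the links splits the flow into unit journeys and possibly closed loops of transit time zero. Discard the loops.

Call $(v,t)$ *critical* if its links differ from those at $(v,t-1)$. There are at most $2Km$ critical pairs, each with at most $mU$ links. So at most $2Km^2U$ journeys visit a critical pair.

Write $J+\delta$ for the journey $J$ delayed by $\delta$ steps on the same lanes. If $J+1$ visits no critical pair, then $J$ belongs to the decomposition if and only if $J+1$ does. The decomposition therefore splits into runs $J,J+1,\dots,J+\delta-1$, where $J$ visits a critical pair and $\delta\ge1$ is least such that $J+\delta$ visits one. Each run is a repeated route.

To compute the runs, trace the journey through each link of each critical pair in both directions. Between consecutive critical times the links do not change. A journey that returns to a lane in such a period therefore keeps circling until the period ends, and its complete rounds can be skipped by one division. The value of $\delta$ is determined by the last visit to each vertex in each period. □

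**Theorem 6.1.** *Let $b$ be a feasible rational vector for a network with any number of terminals, and let $0<\varepsilon<1$. A fractional schedule of size $m^{O(1/\varepsilon)}$ with supply vector $(1-\varepsilon)b$ can be computed in time $m^{O(1/\varepsilon)}$ times a polynomial in the input length. It respects the original capacities and deadlines.*

*Proof.* Put $\gamma=\lceil\log_2m\rceil$ and $\omega=\lceil(\gamma+4)/\varepsilon\rceil$. Let $I$ be the set of integers $\ell$ such that $1\le2^{-\ell}u(a)<2^\omega$ for some arc $a$. Then $|I|\le m\omega$. For $\ell\in I$, let $\mathcal N_\ell$ be the network with capacities
$$u_\ell(a)=\min\{\lfloor2^{-\ell}u(a)\rfloor,\ 2^\omega\},$$
where arcs of capacity zero are unusable. Let $o_\ell$ be the function $o$ of $\mathcal N_\ell$, and put $c_\ell=2^\ell/(\omega+2)$.

For a fixed arc $a$, exactly $\omega$ integers $\ell$ satisfy $1\le2^{-\ell}u(a)<2^\omega$, and each has $2^\ell u_\ell(a)\le u(a)$. Larger values of $\ell$ have $u_\ell(a)=0$. For the smaller values, the terms $2^\ell u_\ell(a)$ form a geometric series with sum at most $2u(a)$. Hence
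$$\sum_{\ell\in I}c_\ell\,u_\ell\le u. \tag{4}$$

Fix $X\subseteq S$, and decompose $x^X$ into paths $P$ with rates $x_P$. Let $u_P$ be the least capacity on $P$. In $\mathcal N_\ell$, use the paths with $1\le2^{-\ell}u_P<2^{\omega-\gamma}$, at the rates
$$2^{-\ell}x_P\,(1-2^\ell/u_P).$$
If one of these paths uses arc $a$, then the load on $a$ is at most $2^{-\ell}u(a)-1$, because $u_P\le u(a)$ for all paths through $a$. Moreover, each of these paths contains an arc with $2^{-\ell}u(a)<2^{\omega-\gamma}$, so their total rate is at most $m2^{\omega-\gamma}\le2^\omega$. Thus the rates respect $u_\ell$.

Each path is used for $\omega-\gamma$ values of $\ell$, all in $I$, and its terms $2^\ell/u_P$ sum to at most $2$. Repeating the paths as in Theorem 2.1 gives
$$\tilde o(X):=\sum_{\ell\in I}c_\ell\,o_\ell(X)\ \ge\ \frac{\omega-\gamma-2}{\omega+2}\,o(X)\ \ge\ (1-\varepsilon)\,o(X).$$

The function $\tilde o$ is submodular and vanishes on $\emptyset$ and $S$. By (1), the vector $(1-\varepsilon)b$ lies in its base polytope. It can therefore be written, in polynomial time, as a convex combination of at most $k$ greedy vectors of $\tilde o$ [9]; compare [14]. Here the greedy vector of an ordering of $S$ assigns to each terminal the increase in the function when that terminal is added to its predecessors.

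Each greedy vector of $\tilde o$ equals $\sum_\ell c_\ell b_\ell$, where $b_\ell$ is the greedy vector of $o_\ell$ for the same ordering. The vector $b_\ell$ is integral and satisfies (1) in $\mathcal N_\ell$. Theorem 2.2 and Lemma 6.1 realize it by a schedule of size $m^{O(1)}2^\omega$.

Combine these at most $km\omega$ schedules with the weights $c_\ell$ and the convex coefficients. The result has supply vector $(1-\varepsilon)b$ and respects the capacities by (4). Finally, $2^\omega\le2(32m)^{1/\varepsilon}$, which gives the size and the running time. □

Applied to the optimal amounts, Theorem 6.1 is an approximation scheme by temporally repeated flows for the LexMDF problem on general networks. The next theorem shows that the exponent has to depend on $\varepsilon$.

**Theorem 6.2.** *Let $0<\varepsilon\le1/8$ and $r=\lfloor(2\varepsilon)^{-1/2}\rfloor$. On the instance of Theorem 4.1, every flow without waiting that delivers at least a $1-\varepsilon$ fraction of the optimal amount to each destination uses at least $\frac{m}{512}(n/8r)^{r-1}$ routes.*

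*Proof.* By Lemma 4.2, the optimal amounts are $N$ at $d_0$ and $(\beta-1)\rho_jL_j<N$ at each shelter $d_j$. Hence $C_i-F_i\le\varepsilon C_i\le\varepsilon rN$ for all $i$. By Lemma 4.1, the journeys to $d_0$ that re-enter none of the cuts $1,\dots,q$ have weight at least
$$F_0-\sum_{i=1}^qR_i\ \ge\ N-\sum_{i=0}^q(C_i-F_i)\ \ge\ (1-\varepsilon r^2)N\ \ge\ N/2 .$$
By Lemma 4.3, they all leave $s$ at time zero. Since they do not wait, those on the same route enter the same unit arc at the same time, and so have total weight at most one. At least $N/2$ routes are therefore used. □

## 7. Conclusions

We determined how the number of routes in an optimal evacuation plan grows with the number of destinations. For fixed $r$ the worst case is $\Theta(mn^{r-1})$, so each further destination multiplies the bound of Ford and Fulkerson by a factor of order $n$. When $r$ is not fixed, the number can be exponential already on TTSP networks, although optimal arc flows always have a short description. Fractional temporally repeated flows still give an approximation scheme on general networks, but not a fully polynomial one.

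Two questions remain open. For fixed $r$, there are optimal flows with few routes and optimal flows whose arc values change rarely. We do not know whether there is always an optimal schedule of polynomial size, even for $r=2$. The second question is where the best exponent for approximate schedules lies between $1/\sqrt\varepsilon$ and $1/\varepsilon$.
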